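# κ-Difference: Negation, Union and Difference for Parallel Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The κ-Join algorithm of Frisk, Fan and Koutris computes a join of relations of size $n$ on $p$ machines with load $\tilde O(n/p^{1/\kappa})$. The measure $\kappa$ discards every hyperedge contained in another one, a step justified by a semijoin. We ask what becomes of $\kappa$ under negation, union and difference, where that semijoin is unsound. Expand a query $Q$ by inclusion–exclusion into a signed sum of joins, and let $\kappa(Q)$ be the largest $\kappa$ of a term. We consider queries without projection or self-joins, and assume that $n$ exceeds a fixed power of $p$. For every such query, reporting each answer exactly once forces some machine to receive $\Omega(n/p^{1/\kappa(Q)})$ bits, whatever the messages encode. We match this bound up to polylogarithmic factors, deterministically and in constant rounds, for three classes: joins with negated atoms, unions and differences of two such queries over distinct relations, and all queries over binary relations.

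## 1 Introduction

In the massively parallel computation (MPC) model, $p$ machines evaluate a query in a few rounds. The cost is the load, the largest amount of data that a machine receives in a round. For joins, the optimal one-round load is $n/p^{1/\psi^*}$, where $\psi^*$ is the edge quasi-packing [14]. With a constant number of rounds, it is $n/p^{1/\rho^*}$ for binary and for acyclic joins, where $\rho^*$ is the fractional edge cover [11, 13]. Frisk, Fan and Koutris [8] recently obtained load $\tilde O(n/p^{1/\kappa})$ for every join, where
$$\kappa(\mathcal H)=\max_{S}\tau^*(\mathsf{red}(\mathcal H[S])).$$

The operator $\mathsf{red}$ is all that separates $\kappa$ from $\psi^*$. It deletes a hyperedge $e$ contained in a hyperedge $f$, because a tuple of $e$ with no partner in $f$ contributes to no answer. This reasoning is specific to conjunction. If $e$ belongs to $Q_1$ and $f$ to $Q_2$, such a tuple can still contribute to $Q_1\cup Q_2$ and to $Q_1\setminus Q_2$. Nor can we compute the two joins and compare their outputs, which may be far too large to communicate. So how much of the reduction survives?

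**Our Contributions.** The indicator function of a query $Q$ is an integer combination of indicator functions of joins. For example,
$$\mathbf 1_{Q_1\cup Q_2}=\mathbf 1_{Q_1}+\mathbf 1_{Q_2}-\mathbf 1_{Q_1\Join Q_2}.$$
We define $\kappa(Q)$ as the largest $\kappa$ of a join with nonzero coefficient. A *signed join* is a conjunction of atoms and negated atoms. An algorithm is *duplicate-free* if each answer is reported by exactly one machine.

**Theorem 1.1.** *Let $Q$ be a safe Boolean combination of atoms, without projection or self-joins. There is a constant $c$ such that the following hold for $p\ge2$ and $n\ge p^c$.*

1. *In every duplicate-free algorithm for $Q$, some machine receives $\Omega(n/p^{1/\kappa(Q)})$ bits in total in the worst case. The algorithm may use arbitrary messages and any number of rounds, and may fail with probability $1/2$. For signed joins, the bound holds even if duplicates are allowed.*
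2. *There is a deterministic duplicate-free algorithm with $O(1)$ rounds and load $\tilde O(n/p^{1/\kappa(Q)})$ if $Q$ is*
   - *(a) a signed join;*
   - *(b) the union, difference or symmetric difference of two signed joins with the same variables and no common atom; or*
   - *(c) any query whose atoms have arity at most two.*

Part 2 does not follow from inclusion–exclusion itself, since one machine cannot cancel a tuple that another has reported. Part 1 shows that removing duplicates has a polynomial price. Two joins can each have optimal load $n/p^{1/k}$ while their duplicate-free union needs $n/p^{1/(2k)}$ (Example 3.4).

**Technical Overview.** Our algorithm, κ-Difference, partitions the data for $Q_1\setminus Q_2$ as though it were computing $Q_1\Join Q_2$, and performs the unsound semijoins. It does so on $O(\log p)$ nested HyperCube grids at once. If an answer is first lost to a semijoin on some grid, the loss proves that it lies outside $Q_2$. We recover it by evaluating $Q_1$ alone on a cell of the previous grid.

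For the lower bound, we choose each relation as a random subset of a fixed relation built from chains of subspaces. The query is then correlated with the parity of the membership bits of a tuple. In a duplicate-free algorithm, this correlation is the sum of the contributions of the machines. We show that each machine sees the bits of a typical tuple as nearly independent, and then bound its contribution by an approximate form of Finner's inequality [7].

**Comparison to State of the Art.** The algorithm of [8] handles joins only, and we know of no earlier tight multi-round bounds for the classes in Theorem 1.1. From [8] we take the idea of following a vertex cover of a reduced hypergraph until a variable becomes heavy. The usual way to evaluate a difference pushes the negation down to single atoms, as Hu and Wang [12] do sequentially. In Example 3.5, every such rewriting contains a query that needs load $n/p^{1/3}$, while κ-Difference achieves $n/p^{1/2}$.

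The known lower bounds for joins are $n/p^{1/\rho^*}$ for arbitrary messages, which also uses random subinstances [14], and stronger tuple-based bounds for particular queries such as the boat query [11]. For a plain join, Theorem 1.1 gives the exponent conjectured in [8]. Arguments that count the answers a machine can witness cannot give our bound for unions, since they also apply to algorithms that report duplicates.

**Other Related Work.** Maximizing over subsets of the negated atoms is familiar from sequential evaluation, where it underlies signed-acyclicity [3, 19]; see [9] for recent work beyond that class. For counting problems, a linear combination of queries is known to be as hard as its hardest term [4, 5]. Theorem 1.1 is an analogue for listing.

**Paper Organization.** Section 2 fixes notation and Section 3 studies the measure. Sections 4 and 5 prove the upper and lower bounds. Appendix A constructs the hard distribution.

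## 2 Preliminaries

A *query* consists of a nonempty set $V$ of variables, a set $E$ of atoms, and a function $\varphi:\{0,1\}^E\to\{0,1\}$ that is not identically zero. Each atom $e$ has a schema $\mathsf{vars}(e)\subseteq V$ and its own relation $R_e$ with at most $n$ tuples. Different atoms may have the same schema.

A tuple $t$ over $V$ *satisfies* $e$ if its projection $t_e$ lies in $R_e$. It is an *answer* if $\varphi$ accepts the vector of these truth values. Queries are *safe*: whenever $\varphi$ accepts, the schemas of the true atoms cover $V$. The signed join $(P,N)$ requires all atoms of $P$ to be true and all atoms of $N$ to be false. Constants may depend on the query, and $\tilde O$ hides a polylogarithmic factor in $p$.

**Hypergraphs and Measures.** The *trace* of an atom $e$ on $S\subseteq V$ is $\mathsf{vars}(e)\cap S$. For a set $T$ of atoms, $\mathsf{red}(T[S])$ is the hypergraph of the inclusion-maximal nonempty traces. We write $\tau^*$ for the minimum weight of a fractional vertex cover, which equals the maximum weight of a fractional edge packing. Following [8],
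$$\kappa(T)=\max_{S\subseteq V}\tau^*(\mathsf{red}(T[S])).$$
This depends only on the set of schemas, and it cannot increase when variables are deleted. If $T$ covers $V$ and has arity at most two, then $\kappa(T)=\rho^*(T)$ [8].

**The MPC Model.** The input is initially spread evenly over the machines, and we count the initial share as received data. Load is measured in words of $O(\log n)$ bits, and local computation is free. For the lower bound, we assume only that the output of a machine is determined by shared randomness and by its *view*, the string of all bits it receives.

Regular sampling [18] sorts $s$ items deterministically in $O(1)$ rounds with load $O(s/p+p^2)$. Within the same bounds we can therefore find quantiles, compute a projection, and mark the tuples of one relation whose projection occurs in another.

## 3 A Measure for Boolean Combinations of Joins

**Definition 3.1.** Write $\varphi$ as its unique multilinear polynomial, $\varphi(b)=\sum_{T\subseteq E}\alpha_T\prod_{e\in T}b_e$. A set $T$ with $\alpha_T\neq0$ is a *term* of $Q$, and
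$$\kappa(Q)=\max\{\kappa(T): T\text{ is a term of }Q\}.$$

**Lemma 3.2.**

1. *For a signed join $Q=(P,N)$, we have $\kappa(Q)=\max_{N'\subseteq N}\kappa(P\cup N')$.*
2. *Let $Q_1,Q_2$ be signed joins over $V$ with no common atom. The terms of $Q_1\setminus Q_2$ are those of $Q_1$ and $Q_1\cap Q_2$. The terms of the union, and of the symmetric difference, are those of $Q_1$, $Q_2$ and $Q_1\cap Q_2$.*
3. *If all arities are at most two and $T$ contains the true atoms of an accepted vector, then $\kappa(T)\le\kappa(Q)$.*

*Proof.* (1) Expand $\prod_{e\in P}b_e\prod_{e\in N}(1-b_e)$.

(2) The three polynomials are $\varphi_1-\varphi_1\varphi_2$, $\varphi_1+\varphi_2-\varphi_1\varphi_2$ and $\varphi_1+\varphi_2-2\varphi_1\varphi_2$. Nothing cancels, since $\varphi_1$ and $\varphi_2$ have disjoint variables and no constant term.

(3) Let $T_0\subseteq T$ be minimal such that $\varphi$ accepts its indicator vector. Then $\alpha_{T_0}=1$, and $\kappa(T)=\rho^*(T)\le\rho^*(T_0)=\kappa(T_0)$. ∎

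Our examples use partial versions of the boat query [11]. For $\ell\ge2$, let $\mathcal B_{\ell,r}$ have the two *sides* $\{x_1,\dots,x_\ell\}$ and $\{y_1,\dots,y_\ell\}$, and $r$ of the *rungs* $\{x_i,y_i\}$. Then
$$\kappa(\mathcal B_{\ell,r})=\max\{2,r\}.$$
For the lower bound, take $S=V$ and pack either the sides or the rungs. For the upper bound, the trace of a rung lies within that of a side unless both its ends are in $S$. If $j$ rungs have both ends in $S$, then $\max\{2,j\}$ vertices suffice to hit them and the nonempty traces of the sides.

**Example 3.3.** Take the sides of $\mathcal B_{k,k}$ as positive atoms and negate the rungs. The positive part is a Cartesian product with $\kappa=2$, but $\kappa(Q)=k$.

**Example 3.4.** For $k\ge2$, let $Q_1$ and $Q_2$ be joins over distinct relations, both of shape $\mathcal B_{2k,k}$, with complementary sets of rungs. Each has $\kappa=k$, so their union can be listed with duplicates at load $\tilde O(n/p^{1/k})$. However, $\kappa(Q_1\cup Q_2)=2k$. This is the largest possible gap for two joins, because adding vertex covers gives $\kappa(T_1\cup T_2)\le\kappa(T_1)+\kappa(T_2)$.

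**Example 3.5.** Take two copies of $\mathcal B_{3,2}$ on disjoint vertex sets $A$ and $A'$, with missing rungs $r$ and $r'$. Let $P$ have an atom with schema $e\cup e'$ for every edge $e$ of the first copy and $e'$ of the second. Let $f=r\cup A'$ and $f'=A\cup r'$. The query $Q$ is the join of $P$ minus the join of $\{f,f'\}$. Its terms are $P$ and $P\cup\{f,f'\}$.

We claim that $\kappa(Q)=2$. If $S$ lies in one copy, then $P$ has the traces of $\mathcal B_{3,2}$, and $f$ or $f'$ contains $S$. If $S$ meets both copies, take for each copy a cover of its reduced traces, padded to weight exactly 2. Their average has weight 2 and covers the maximal traces of $P$. It also covers $f$ and $f'$, as it puts weight 1 on each copy.

Now write $\varphi$ as any disjunction of signed joins. One of them accepts the vector in which exactly $P$ is true. Its positive atoms are $P$, and it negates $f$ or $f'$. Restricting to $A$ or $A'$ gives $\mathcal B_{3,3}$, so this signed join has $\kappa\ge3$.

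## 4 Upper Bound

We solve a task that is closed under our recursion. Let $P,N,D$ be disjoint sets of atoms, where $P$ covers $V$. The *labeling task* $(P,N,D)$ is to report every tuple that satisfies all of $P$ exactly once, together with:

- one bit for each atom of $N$, saying whether the tuple satisfies it;
- a single *$D$-bit*, saying whether it satisfies all of $D$.

**Theorem 4.1.** *Suppose that $k\ge1$ and that, for every $N'\subseteq N$,*
$$\kappa(P\cup N')\le k\qquad\text{and}\qquad\kappa(P\cup D\cup N')\le k.\tag{1}$$
*Then the labeling task can be solved deterministically in $O(1)$ rounds with load $\tilde O(n/p^{1/k})+p^{O(1)}$.*

We use induction on $|V|+[D\ne\emptyset]$. If $V=\emptyset$, each relation has at most one tuple and the task is trivial. Assume from now on that $V\neq\emptyset$.

### 4.1 Choosing a Vertex Cover

Choose one atom of $P\cup D$ for each maximal schema of $P\cup D$, and call these atoms *hosts*. An atom is *covered* if it is a host, or if it lies in $N$ and its schema is contained in that of no host. Every other atom $e$ is *absorbed*, and we fix a host $h(e)$ whose schema contains $\mathsf{vars}(e)$. Note that an atom of $D$ may be the host of an atom of $P$.

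**Lemma 4.2.** *The covered atoms have a fractional vertex cover $v$ of weight at most $k$.*

*Proof.* It suffices to cover the inclusion-minimal schemas among the covered atoms. These include the schemas of all hosts. Let $N'\subseteq N$ supply the remaining ones. Then the minimal schemas are exactly the edges of $\mathsf{red}((P\cup D\cup N')[V])$, and (1) applies. ∎

We write $v(U)=\sum_{x\in U}v_x$ and $J=\lfloor(\log_2p)/k\rfloor$.

### 4.2 A Partitioning Step

For each variable, sort the occurrences of its values and take every $\lceil n/p\rceil$-th one as a splitter. The splitters and the open intervals they leave form $O(p)$ *buckets*. A bucket is either a single value or has at most $n/p$ occurrences. Every machine broadcasts, for each relation, how many tuples it holds in each combination of buckets. This costs load $p^{O(1)}$.

A *pattern* $(f,U,a)$ consists of a covered atom $f$, a set $U\subseteq\mathsf{vars}(f)$ and a tuple $a$ of buckets over $U$. A tuple *matches* the pattern if its $U$-values lie in these buckets. For $0\le j\le J$, the pattern is *$j$-heavy* if more than $n2^{-jv(U)}$ tuples of $R_f$ match it. Three facts follow directly:

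- A $j$-heavy pattern remains heavy at higher levels.
- For fixed $f$ and $U$, there are fewer than $2^{jv(U)}$ $j$-heavy patterns.
- In a heavy pattern, $U\ne\emptyset$ and every bucket is a single value, since $2^{jv(U)}\le p$.

A tuple over $V$ is *$j$-light* if it matches no $j$-heavy pattern.

Give every bucket of $x$ a bit string of length $\lceil Jv_x\rceil$. A *cell* of level $j$ specifies a prefix of length $\lceil jv_x\rceil$ for each $x$. The $O(2^{jk})$ cells of level $j$ form a HyperCube grid [1], and each grid refines the previous one. For a covered atom $f$ and a cell $B$ of level $j$, let $R_f[B]$ consist of the tuples of $R_f$ that agree with $B$ and match no $j$-heavy pattern of $f$.

The next lemma is a version of the standard HyperCube bound under degree constraints [2].

**Lemma 4.3.** *The strings can be chosen so that $|R_f[B]|\le\lambda n/2^j$ for all covered $f$, all $j$ and all cells $B$ of level $j$, where $\lambda=O(\log^{|V|}2p)$.*

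*Proof.* Choose the strings independently at random, and fix $f$ and $B$. Consider only the tuples of $R_f$ that match no $j$-heavy pattern of $f$. Condition on $i$ given tuples agreeing with $B$, and classify a further tuple by the set $U$ of variables on which it reuses one of their buckets.

At most $i^{|U|}n2^{-jv(U)}$ tuples have class $U$. Each agrees with $B$ with conditional probability at most $2^{-jv(\mathsf{vars}(f)\setminus U)}$. Since $v$ covers $f$, these probabilities sum to at most $(i+1)^{|V|}n/2^j$. Hence
$$\mathbb E\,|R_f[B]|^r\le(r^{|V|}n/2^j)^r .$$
By Markov's inequality, the bound with $\lambda=2r^{|V|}$ fails with probability at most $2^{-r}$. A union bound over the $O(p\log 2p)$ pairs $(f,B)$ succeeds for some $r=O(\log 2p)$. ∎

The sizes $|R_f[B]|$ depend only on the strings and the broadcast counts. All machines can therefore find the same good strings locally.

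### 4.3 One Key Lemma

We now perform the semijoins within each cell. For an absorbed atom $e$, let
$$K_e[B]=\pi_{\mathsf{vars}(e)}R_{h(e)}[B],\qquad R_e[B]=R_e\cap K_e[B].$$
Let $I[B]$ be the instance formed by the relations $R_e[B]$ of all atoms. At level $j$, all these sets have size at most $\lambda n/2^j$.

Let $t$ be a tuple over $V$, and let $B$ be its cell of level $j$. We call $t$ *alive at level $j$* if it is $j$-light and $t_e\in K_e[B]$ for every absorbed $e\in P\cup N$. A tuple alive at some level is alive at all lower levels. By convention, every tuple is alive at level $-1$, whose only cell carries the original instance.

The absorbed atoms of $D$ play no role in this definition. This will let us test it without using any schema of $D$.

**Lemma 4.4.** *Let $t$ lie in the cell $B$ of level $j$.*

1. *If $t$ is alive at level $j$, then it satisfies $P$ in $I[B]$ if and only if it does so in the input. In that case it has the same labels in both.*
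2. *If $t$ satisfies $P$ and is $j$-light but not alive at level $j$, then its $D$-bit is 0. In particular, $D\ne\emptyset$.*

*Proof.* In both parts $t$ is $j$-light, so each covered atom has the same truth value in $I[B]$ as in the input. If $t$ satisfies all of $P\cup D$, it therefore satisfies every host in $I[B]$. Then $t_e\in K_e[B]$ for *every* absorbed atom $e$. This proves (2), and shows that such a tuple satisfies all of $D$ in $I[B]$.

A $D$-bit equal to 0 is also preserved, since $I[B]$ is a subinstance. Finally, if $t$ is alive, the absorbed atoms of $P\cup N$ keep their truth values by the definition of $R_e[B]$. ∎

### 4.4 The κ-Difference Algorithm

**1-Preprocessing.** Compute the buckets, the heavy patterns and the strings. For every absorbed atom $e$, mark the tuples of $R_{h(e)}$ whose projection lies in $R_e$.

The remaining steps run in parallel for all levels $0\le j\le J$ and all cells $B$ of level $j$. Let $B'$ be the cell of level $j-1$ that contains $B$. Let $N^+$ be $N$ together with new atoms for the relations $K_e[B]$ and, if $j\geq1$, $K_e[B']$, where $e$ ranges over the absorbed atoms of $P\cup N$. From a tuple in $B$ and its $N^+$-labels, a machine can decide locally whether the tuple is alive at levels $j-1$ and $j$.

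**2-Dangling Tuples.** If $D\ne\emptyset$, recursively solve $(P,N^+,\emptyset)$ on $I[B']$. Keep a tuple if it lies in $B$, is alive at level $j-1$, and is $j$-light but not alive at level $j$. Report it with $D$-bit 0.

**3-Heavy Tuples.** For each $j$-heavy pattern $(f,U,a)$ that agrees with $B$, substitute the values $a$ for $U$ in $I[B']$ and in the new atoms. Recursively solve $(P,N^+,D)$ over $V\setminus U$, and extend each result by $a$. Keep a tuple if it lies in $B$, is alive at level $j-1$, and this pattern is the first $j$-heavy pattern it matches in a fixed order.

**4-Surviving Tuples.** If $j=J$, solve $I[B]$ on one machine, which also holds the sets $K_e[B]$. Keep the tuples in $B$ that are alive at level $J$.

### 4.5 Correctness and Load Analysis

*Proof of Theorem 4.1.* Every new atom repeats a schema of $P\cup N$, so all recursive calls satisfy (1). Step 2 empties $D$ and Step 3 removes a variable, so the induction hypothesis applies.

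*Correctness.* Let $t$ satisfy $P$. If $t$ is alive at level $J$, it is kept once, in Step 4. Otherwise there is a unique $j$ such that $t$ is alive at level $j-1$ but not at level $j$. It is then kept once: in Step 2 if it is $j$-light, and in Step 3 if it is not. Lemma 4.4 shows that the relevant call produces $t$, that its labels are correct, and that every kept tuple satisfies $P$.

*Load.* A pattern on $U$ agrees with $O(2^{jv(V\setminus U)})$ cells of level $j$, and there are $O(2^{jv(U)})$ heavy patterns on $U$. So level $j$ has $O(2^{jk})$ subproblems. Give each of them $p_j=\lfloor p/2^{jk}\rfloor\geq1$ virtual machines. This uses $O(p\log 2p)$ virtual machines in total, which costs a logarithmic factor in load.

The relations of a subproblem at level $j$ have size $n_j=O(\lambda n/2^j)$, and
$$n_j/p_j\le n_j/p_j^{1/k}=O(\lambda n/p^{1/k}).\tag{2}$$
Send to its machines the marked relations $R_f[B']$ of the covered atoms, or the whole marked input if $j=0$. The broadcast counts let the senders spread these tuples evenly. The machines derive all other relations of the subproblem by selection and projection. By (2) and the induction hypothesis, this preparation and the recursive calls have the claimed load. In Step 4, one machine receives $O(\lambda n/2^J)=O(\lambda n/p^{1/k})$ tuples. The recursion has constant depth, so the number of rounds is constant. ∎

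*Proof of Theorem 1.1(2).* Let $k=\kappa(Q)$. In each case below, Lemma 3.2 gives condition (1), and $n\ge p^c$ absorbs the additive term.

(a) Solve $(P,N,\emptyset)$ and keep the tuples whose $N$-labels are all 0.

(b) Let $Q_i=(P_i,N_i)$. The tuples of $Q_1$ that violate an atom of $P_2$ are found by the task $(P_1,N_1,P_2)$. The remaining tuples of $Q_1\setminus Q_2$ are found by the task $(P_1\cup P_2,N_1\cup N_2,\emptyset)$. The union is the disjoint union of $Q_2$ and $Q_1\setminus Q_2$. The symmetric difference is the disjoint union of two differences.

(c) For each accepted vector, with set $T$ of true atoms, evaluate the signed join $(T,E\setminus T)$. These signed joins partition the answers. ∎

## 5 Lower Bound

### 5.1 A Hard Distribution

The following lemma is proved in Appendix A.

**Lemma 5.1.** *Let $\mathcal H$ be a hypergraph with $m\ge2$ pairwise incomparable edges, and let $\tau=\tau^*(\mathcal H)$. There are constants $C_0$ and $0<\gamma\le1$ such that, for all large $n$, some random tuple $X$ over the vertices has these properties.*

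1. *For each edge $e$, the projection $X_e$ is uniform on a set $U_e$ with $n/C_0\le|U_e|\le n$.*
2. *For distinct edges $e,f$, all $a\in U_e$ and all $b\in U_f$, we have $\Pr[X_f=b\mid X_e=a]\le n^{-\gamma}$.*
3. *If the functions $y_e:U_e\to[0,1]$ satisfy $\mathbb E\,y_e(X_e)\le\delta$ for all $e$, then $\mathbb E\prod_ey_e(X_e)\le\delta^{\tau}+n^{-\gamma}$.*

### 5.2 What One Machine Can Know

Let $\xi=(\xi_u)_{u\in\mathcal U}$ be independent uniform signs indexed by $\mathcal U=\{(e,a):a\in U_e\}$, independent of $X$. They will say which tuples are present. Write $\xi_X=(\xi_{e,X_e})_e\in\{\pm1\}^m$.

Let $W$ be a function of $\xi$ that takes at most $2^M$ values. In addition to $W$, we reveal the signs in a random set $Z\subseteq\mathcal U$ that contains each index independently with probability $\eta=n^{-\gamma/(2m)}$. Revealing random coordinates to remove correlations is the pinning technique of [15, 17]. The usual statement concerns independently chosen coordinates, whereas some of ours may determine the others.

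Let $\beta_u=\mathbb E[\xi_u\mid Z,W,\xi_Z]$. Let $\nu$ be the law of $\xi_X$ given $(X,Z,W,\xi_Z)$. Let $\nu^\times$ be the product of its marginals, which have means $\beta_{e,X_e}$. Define
$$d=\|\nu-\nu^\times\|_1,\qquad\theta=\prod_e\beta_{e,X_e}.$$

**Lemma 5.2.** *We have $\mathbb E\,d\le n^{-\Omega(1)}$ and $\mathbb E\,\theta^2\le O((M/n)^\tau)+n^{-\Omega(1)}$.*

*Proof.* For a fixed set $Y\subseteq\mathcal U$, write $\mathbb E_Y=\mathbb E[\,\cdot\mid W,\xi_Y]$ and $q_u(Y)=\mathbb E[(\mathbb E_Y\xi_u)^2]\in[0,1]$.

*First bound.* Fix an edge $e$, condition on $X_e=a$, and put $u=(e,a)$. Let $\Lambda=\{(f,X_f):f\ne e\}$. The likelihood ratio of $Z\cup\Lambda$ with respect to $Z$ is
$$L(Y)=\eta^{-(m-1)}\Pr[\Lambda\subseteq Y].$$
For an independent copy $\Lambda'$ of $\Lambda$, Lemma 5.1(2) gives
$$\mathbb E\,(L(Z)-1)^2=\mathbb E\,\eta^{-|\Lambda\cap\Lambda'|}-1\le\eta^{-m}mn^{-\gamma}=mn^{-\gamma/2}.$$
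By orthogonality of conditional expectations and Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\,(\mathbb E_{Z\cup\Lambda}\xi_u-\mathbb E_Z\xi_u)^2&=\mathbb E\,[q_u(Z\cup\Lambda)-q_u(Z)]\\&=\mathbb E\,[(L(Z)-1)q_u(Z)]\le\sqrt m\,n^{-\gamma/4}.\end{aligned}\tag{3}$$
If $\psi$ is the product of the signs $\xi_{f,X_f}$ over some set of edges $f\ne e$, then
$$\mathbb E_Z[\xi_u\psi]-\beta_u\mathbb E_Z[\psi]=\mathbb E_Z\big[(\mathbb E_{Z\cup\Lambda}\xi_u-\mathbb E_Z\xi_u)\psi\big].$$
By (3), this has expected absolute value $n^{-\Omega(1)}$. Removing one factor at a time, we see that each Fourier coefficient of $\nu$ differs from that of $\nu^\times$ by $n^{-\Omega(1)}$ in expectation. The distance $d$ is at most the sum of these $2^m$ absolute differences.

*Second bound.* Given $(Z,W,\xi_Z)$, the signs outside $Z$ are uniform on a subset of their cube. Let $2^{-\Delta}$ be its density. A sign with mean $\beta$ has entropy at most $1-\beta^2/2$, so subadditivity of entropy gives
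$$\sum_{u\in\mathcal U}\beta_u^2\le|Z|+2\Delta.$$
Since $W$ takes at most $2^M$ values, $\Pr[\Delta>M+\eta n]\le2^{-\eta n}$. By Chebyshev's inequality, $\Pr[|Z|>2m\eta n]=O(1/(\eta n))$. Outside these two events, apply Lemma 5.1(3) with $y_e(a)=\beta_{e,a}^2$ and $\delta=O(M/n+\eta)$. On these events, use $\theta^2\le1$. ∎

### 5.3 From Knowledge to Load

A *core* of a query consists of a set $S\subseteq V$ and disjoint sets $T_0,T_1$ of atoms such that:

- the $m\ge2$ atoms of $T_0$ have pairwise incomparable traces on $S$;
- the trace of each atom of $T_1$ is contained in that of an atom of $T_0$.

The *value* of the core is $\tau^*(\mathsf{red}(T_0[S]))$. Its *function* $g:\{0,1\}^{T_0}\to\{0,1\}$ is obtained from $\varphi$ by making $T_1$ true and all atoms outside $T_0\cup T_1$ false. A vector accepted by $g$ is *isolated* if flipping any one of its bits makes $g$ reject.

**Proposition 5.3.** *Consider a core with value $\tau$ and function $g$, and an algorithm that succeeds with probability at least $1/2$ and whose views have at most $M$ bits. Suppose that either*

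1. *$g$ has degree $m$ and the algorithm is duplicate-free, or*
2. *$g$ accepts an isolated vector.*

*Then $M=\Omega(n/p^{1/\tau})$, provided that $p\geq2$ and $n\ge p^c$ for a sufficiently large constant $c$.*

*Proof.* Apply Lemma 5.1 to the traces of $T_0$, and give all variables outside $S$ a constant value. For $e\in T_0$, let $R_e=\{a\in U_e:\xi_{e,a}=-1\}$. For $e\in T_1$, let $R_e$ be the projection of the support of $X$, which has at most $n$ tuples. Leave all other relations empty. Regarding $g$ as a function of signs, $X$ is an answer exactly when $g(\xi_X)=1$.

Fix the randomness of the algorithm so that it succeeds on a set $G$ of sign vectors with $\Pr[G]\ge1/2$. Let $W_i$ be the view of machine $i$ together with the bit $\mathbf 1_G$. Let $O_i$ be the output of that machine on $G$, and the empty set otherwise. Then $O_i$ is a function of $W_i$, which takes at most $2^{M+2}$ values. Let $\nu_i,d_i,\theta_i$ be the quantities of Section 5.2 for $W_i$.

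Let $h:\{\pm1\}^m\to[-1,1]$ have average $\bar h$. The function $\xi\mapsto\mathbb E_Xh(\xi_X)$ has mean $\bar h$. Its variance is at most the probability that two independent copies of $X$ agree on some edge, which is at most $mC_0/n$. Hence
$$\mathbb E[\mathbf 1_G\,h(\xi_X)]=\Pr[G]\,\bar h\pm O(n^{-1/2}).\tag{4}$$

*Case 1.* Let $\chi$ be the product of the $m$ signs, and take $h=g\chi$. The top coefficient of $g$ is a nonzero integer, so $|\bar h|\ge2^{-m}$. Since there are no duplicates,
$$\mathbf 1_G\,g(\xi_X)=\sum_i\mathbf 1[X\in O_i].$$
The mean of $\chi$ under $\nu_i$ is within $d_i$ of $\theta_i$. By (4), Cauchy–Schwarz and $\sum_i\Pr[X\in O_i]\le1$,
$$\Omega(1)\le\sum_i\mathbb E\big[\mathbf 1[X\in O_i](|\theta_i|+d_i)\big]\le\Big(\sum_i\mathbb E\,\theta_i^2\Big)^{1/2}+\sum_i\mathbb E\,d_i .$$

*Case 2.* Let $h$ be the indicator of the isolated vector $b$. If $X\in O_i$, then $\nu_i$ is supported on accepted vectors, so it vanishes on every neighbor of $b$. Suppose that some marginal gives $b_e$ probability at most $3/4$, and let $b'$ be $b$ with that coordinate flipped. Then $\nu_i^\times(b)\le3\nu_i^\times(b')\le3d_i$, so $\nu_i(b)\le4d_i$. If there is no such marginal, then $\theta_i^2\ge4^{-m}$. On $G$ every answer is reported, so (4) gives
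$$\Omega(1)\le\sum_i\mathbb E\big[\mathbf 1[X\in O_i]\,\nu_i(b)\big]\le4^m\sum_i\mathbb E\,\theta_i^2+4\sum_i\mathbb E\,d_i .$$

In both cases, apply Lemma 5.2. For large $c$ the error $p\,n^{-\Omega(1)}$ is negligible, and we obtain $p((M+2)/n)^\tau=\Omega(1)$. ∎

*Proof of Theorem 1.1(1).* If $\kappa(Q)=1$, the bound holds because the initial shares together determine the input. Otherwise, choose a term $T$ and a set $S$ that attain $\kappa(Q)$. Let $T_0\subseteq T$ contain one atom for each maximal trace. Then $|T_0|\ge2$.

Set the atoms outside $T$ to 0 in the polynomial $\varphi$. The coefficient of $\prod_{e\in T_0}b_e$ is now a multilinear polynomial in the bits of $T\setminus T_0$. It is nonzero because $\alpha_T\ne0$, so it is nonzero at the indicator vector of some $T_1\subseteq T\setminus T_0$. Then $(S,T_0,T_1)$ is a core of value $\kappa(Q)$ whose function has full degree, and Case 1 applies. For a signed join, this function accepts exactly one vector, so Case 2 applies as well. ∎

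**Discussion.** The requirement of no common atom in Theorem 1.1(2b) cannot be dropped. On $\mathcal B_{3,3}$, require both sides to be true and the three rungs to have equal truth values. This is a union of two signed joins on the same atoms. As in the degree-two example of Nisan and Szegedy [16], the cubic term of
$$b_1b_2b_3+(1-b_1)(1-b_2)(1-b_3)$$
cancels, so $\kappa(Q)=2$. But the all-true vector is isolated. Proposition 5.3 and Theorem 4.1 therefore show that the optimal load is $n/p^{1/3}$, up to polylogarithmic factors.

## 6 Conclusion

For signed joins, for unions and differences of two of them over distinct relations, and for queries over binary relations, the optimal duplicate-free load on large inputs is that of the hardest term of inclusion–exclusion. Our lower bound also holds for unions of any number of joins, where we have not proved a matching upper bound. We also leave open the optimal load of a difference when duplicates are allowed.

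## A Proof of Lemma 5.1

Number the vertices $1,\dots,\ell$. For an integer $w>\ell$ and a prime $q$, let $F_1\subset\dots\subset F_\ell$ be a uniformly random chain of subspaces of $\mathbb F_q^{2w}$ with $\dim F_x=w+x$. Let $\Pi_A$ denote conditional expectation given $(F_x)_{x\in A}$.

**Near-independence.** We first show that, in the $L^2$ operator norm,
$$\|\Pi_B\Pi_A-\Pi_{A\cap B}\|\le|A\setminus B|\,|B\setminus A|\,q^{-1/2}.\tag{5}$$
Estimates of this kind are standard for high-dimensional expanders [6, 10]. We include a proof for completeness.

Put $[i]=(q^i-1)/(q-1)$. Let $\Gamma_a$ be the inclusion matrix whose columns are the $a$-dimensional and whose rows are the $(a+1)$-dimensional subspaces of $\mathbb F_q^s$. Two distinct $a$-spaces span an $(a+1)$-space exactly when they meet in an $(a-1)$-space. Therefore
$$\Gamma_a^{\mathsf T}\Gamma_a=\Gamma_{a-1}\Gamma_{a-1}^{\mathsf T}+([s-a]-[a])I.$$
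Let $\sigma_a$ be the squared norm of $\Gamma_a$ on vectors with sum zero. Then $\sigma_0=0$ and $\sigma_a=\sigma_{a-1}+[s-a]-[a]$, which gives $\sigma_a=q[a][s-a-1]$. The squared norm on constant vectors is $[a+1][s-a]\ge q\sigma_a$.

So a random nested pair of dimensions $a$ and $a+1$ has maximal correlation at most $q^{-1/2}$. The same holds for any dimensions $0<a<b<s$, because inserting a random intermediate $(a+1)$-space gives a Markov chain.

Now suppose that $A\setminus B=\{x\}$ and $B\setminus A=\{y\}$, and condition on the subspaces indexed by $A\cap B$. If one of them lies between $F_x$ and $F_y$, these two are independent. Otherwise they form a uniform nested pair in a quotient space. This proves (5) in that case.

If $A\subseteq B$ or $B\subseteq A$, the left side of (5) is zero. If $|A\setminus B|\ge2$, choose $x\in A\setminus B$ and write $\Pi_B\Pi_A=\Pi_B\Pi_{B\cup\{x\}}\Pi_A$. Apply induction to the pair $(A,B\cup\{x\})$ and then to $((A\cap B)\cup\{x\},B)$. The case $|B\setminus A|\ge2$ follows by taking adjoints.

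**The distribution.** For $A=\{x_1<\dots<x_j\}\ne\emptyset$, the subchain indexed by $A$ is uniform on $\Theta(q^{\omega(A)})$ values, where
$$\omega(A)=w^2-x_j^2+\sum_{i<j}(w+x_i)(x_{i+1}-x_i)=w^2+O(\ell w).$$
Put $\omega(\emptyset)=0$. For each edge $f$, take an independent chain $F^f$ over a prime $q_f$, and define
$$X_x=(F^f_x)_{f\not\ni x}.$$
Then $X_A$ is uniform on $\Theta(\prod_fq_f^{\omega(A\setminus f)})$ values.

**Properties 1 and 2.** The edges are pairwise incomparable. Hence, as $w\to\infty$, the matrix $(\omega(e\setminus f)/w^2)_{e,f}$ tends to the matrix with zeros on the diagonal and ones elsewhere. This limit is invertible because $m\ge2$. So for large $w$, the system
$$\sum_f z_f\,\omega(e\setminus f)/w^2=1\qquad\text{for all edges }e$$
has a solution in which every $z_f$ tends to $1/(m-1)$. If $A$ is contained in no edge, then $\sum_fz_f\,\omega(A\setminus f)/w^2$ tends to $m/(m-1)$. Fix $w$ so that all $z_f$ are positive and all these sums exceed 1.

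By Bertrand's postulate, choose $q_f$ within a factor 2 of $(\epsilon n)^{z_f/w^2}$, for a small constant $\epsilon>0$. Property 1 follows. The union of two distinct edges $e,f$ is contained in no edge, so $X_{e\cup f}$ is uniform on $n^{1+\Omega(1)}$ values. This gives Property 2.

**Property 3.** We follow the inductive proof of Finner's inequality and keep track of the error. From now on, $\Pi_A$ denotes conditional expectation given $X_A$. It is a tensor product of operators of the kind above, all of which are contractions. So (5) gives
$$\|\Pi_B\Pi_A-\Pi_{A\cap B}\|\le\zeta,\qquad\text{where }\zeta=\ell^2\sum_fq_f^{-1/2}=n^{-\Omega(1)}.$$

Let $(u_e)$ be a maximum fractional edge packing, and let $V_i=\{1,\dots,i\}$. Define
$$y_{e,i}=\Pi_{e\cap V_i}\,y_e(X_e),\qquad\Phi_i=\mathbb E\prod_{e:u_e>0}y_{e,i}^{u_e}.$$
Then $\mathbb E\prod_ey_e(X_e)\le\Phi_\ell$ and $\Phi_0\le\delta^\tau$.

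Given $X_{V_{i-1}}$, the factors of $\Phi_i$ with $i\notin e$ are constant, and the exponents of the other factors sum to at most 1. Hölder's inequality therefore gives
$$\Phi_i\le\mathbb E\prod_{e:u_e>0}(\Pi_{V_{i-1}}y_{e,i})^{u_e}.$$
Moreover, $\|\Pi_{V_{i-1}}y_{e,i}-y_{e,i-1}\|_2\le\zeta$. All factors lie in $[0,1]$, and $|a^u-b^u|\le|a-b|^u$ for $0<u\le1$. With Jensen's inequality, this yields
$$\Phi_i\le\Phi_{i-1}+\sum_{e:u_e>0}\zeta^{u_e}.$$
Summing over $i$ gives $\Phi_\ell\le\delta^\tau+n^{-\Omega(1)}$. Choosing $\gamma$ small enough completes the proof. ∎
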